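# Short Monotone Paths in the Gröbner Skeleton of an Integer Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the integer programs $Min\ cx : Ax=b,\ x\in\mathbf N^n$, where $A$ is an integer matrix of rank $n-k$ and every feasible program has an optimum. Thomas proved that the reduced Gröbner basis leads from every feasible point to the optimum along a monotone path. We prove that this path can be chosen to consist of $2^{O(k\log^{3/2}2k)}$ straight segments, each a positive integer multiple of one basis element. The bound is independent of $n$, $b$, $c$ and the entries of $A$, and it holds for every finite test set. If the linear relaxation lies in $[0,D]^n$ with $D\ge2$, then $(n+\log D)^{O(k)}$ segments also suffice. Under the same assumption, an explicit pivot rule uses $O(\log^k D)$ segments for fixed $k$.

KEY WORDS: INTEGER PROGRAMMING, TEST SETS, REDUCED GRÖBNER BASIS, MONOTONE PATH, PIVOT RULE.

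## 1 Introduction

Let $A$ be an $m\times n$ integer matrix of rank $m<n$, and let $k=n-m$ be its *corank*. We are concerned with the number of augmentations needed to solve $Min\ cx: Ax=b,\ x\in\mathbf N^n$ by means of a test set. All logarithms are to base 2.

Thomas [14] showed that the reduced Gröbner basis is the unique minimal test set for these programs as $b$ varies. Its translates form a directed graph on each fiber, the *skeleton*, in which a monotone path joins every point to the optimum (Theorem 2.1.8 and Corollaries 2.1.9 and 2.1.10 in [14]). That theorem does not bound the length of the path, and the choice of a pivot rule is left open in Remark 2.1.13 of [14].

The number of edges on the path cannot be bounded in terms of $k$. However, any number of consecutive edges in one direction can be traversed by a single subtraction, which we call a *long step*. Our main result is that $2^{O(k\log^{3/2}2k)}$ long steps always suffice. If the linear relaxation is bounded and the encoding length is polynomial in $k$, a second bound lowers this to $2^{O(k\log 2k)}$. These are existence statements. We also give an explicit pivot rule with a weaker bound. We do not know whether exponential growth in $k$ is necessary.

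The closest earlier result is due to Stanley and Windisch [13]. For a Markov basis of a matrix with finite fibers, they bound the number of undirected long steps between two points of a fiber by a constant independent of $b$. Their constant depends on the matrix and the basis, and it is unbounded already for $k=2$. Good bounds are known for the Graver test set [4], [6], [12], but they rest on sign-compatible decompositions, which a Gröbner basis need not provide. We know of no published bound for the reduced Gröbner basis that is independent of the entries of $A$.

Several of our tools come from earlier work. Section 2.3 adapts the halving argument of Kalai and Kleitman [8], in the monotone form given by Kalai [7]. Section 2.4 branches on lattice subspaces as in Lenstra [10], and rounds along a flag as in [1] and [9]. Scaling moves by powers of two and counting residue classes appear in the closest vector algorithm of Micciancio and Voulgaris [11]; see also [2].

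Section 2.1 sets up an induction on the dimension of a subspace. Section 2.2 reduces the problem to starting points that are nearly optimal, by a doubling argument in which at most $k$ of the doublings cost anything. Sections 2.3 and 2.4 treat these points and prove the main theorem. Section 2.5 gives the pivot rule, and Section 3 compares our bounds with the known ones.

## 2 Monotone Paths in the Skeleton of a Fiber

### 2.1 Long Steps

As in [14], the cost is refined by a term order to a total order $>_c$ compatible with sums, and each nonempty fiber $\{x\in\mathbf N^n: Ax=b\}$ is assumed to have an optimum. Put $L=\{h\in\mathbf Z^n: Ah=0\}$.

**Definition 2.1.1** *A finite set $\mathcal G\subset L$ with $g^+>_c g^-$ for all $g\in\mathcal G$ is a test set if every non-optimal $x\in\mathbf N^n$ satisfies $x-g\ge0$ for some $g\in\mathcal G$. A long step goes from $y\ge0$ to $y-tg\ge 0$, where the direction $g$ lies in $\mathcal G$ and the multiplier $t$ is a positive integer.*

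We fix a test set $\mathcal G$, for instance the reduced Gröbner basis. A *path* is a sequence of long steps, and its *length* is their number.

**Example 2.1.2** For an integer $p\ge1$ let
$$A=\begin{bmatrix}1&0&p+1&-p\\0&1&-p&p+1\end{bmatrix},\qquad c=(1,1,0,0).$$
The vectors $g_1=(p+1,-p,-1,0)$ and $g_2=(-p,p+1,0,-1)$ form a basis of $L$. Put $g_3=g_1+g_2$. Let $h=\alpha g_1+\beta g_2\ne0$ with $ch=\alpha+\beta\ge0$. Then $h^+$ is at least $g_1^+$, $g_2^+$ or $g_3^+$, according as $\alpha>\beta$, $\alpha<\beta$ or $\alpha=\beta$. It follows that $\{g_1,g_2,g_3\}$ is the reduced Gröbner basis and that every optimal value is at most $p$.

From $x=(21p^2,0,0,0)$ at least $10p^2$ edges are needed to reach the optimum $x^*$. Yet two long steps suffice. Indeed $x-x^*=\alpha g_1+\beta g_2$ with $\alpha\ge\beta\ge0$, and we may subtract $(\alpha-\beta)g_1$ and then $\beta g_3$.

**Lemma 2.1.3** *There is a real vector $\tilde c$ such that $\tilde cg>0$ for all $g\in\mathcal G$ and $\tilde ch\neq0$ for all $h\in L\setminus\{0\}$. The optimum of each fiber is its unique minimizer of $\tilde c$, and the sets $\{y\in\mathbf R^n: y\ge0,\ Ay=b,\ \tilde cy\le\gamma\}$ are bounded.*

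**Proof:** Since $>_c$ is compatible with sums, no nontrivial non-negative combination of $\mathcal G$ vanishes. By Gordan's theorem the inequalities $\tilde cg>0$ define a nonempty open set. Choose $\tilde c$ in it, outside the countably many hyperplanes $\tilde ch=0$. Every point has a path to its optimum, and $\tilde c$ decreases along it, so the optimum is the unique minimizer.

The optimum $\beta$ of the $0$-fiber is $0$, since $0>_c\beta$ would give $\beta>_c2\beta$. Hence $\tilde ch>0$ for all nonzero $h\in L\cap\mathbf N^n$. These vectors generate the cone $\{v\ge0:Av=0\}$, and boundedness follows. □

In the proofs below we write $c$ for $\tilde c$. We also allow real points $z\ge0$, and call $z$ *optimal* if it is the cheapest non-negative point of $z+L$. For $h\in L$ we have $z+h\ge0$ if and only if $\lfloor z\rfloor+h\ge0$. So the test set property holds for real points too.

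A *subspace* will mean a real subspace $V$ spanned by $L_V=L\cap V$. A point $z\geq 0$ is *$V$-optimal* if it is the cheapest non-negative point of $z+L_V$. If $z$ is $V$-optimal, then so is every $z'$ with $0\le z'\le z$. We shall use the polytopes
$$P_V(z)=\{y\in z+V:\ y\ge0,\ cy\le cz\}.$$

**Definition 2.1.4** *A $V$-path is a path whose directions lie in $V$. A point $y\ge 0$ is $V$-terminal if it is optimal, or if $y-g\ge0$ for some $g\in\mathcal G\setminus V$. We denote by $\ell_V(z)$ the least length of a $V$-path from $z$ to a $V$-terminal point.*

Every $V$-optimal point is $V$-terminal. For $V=\ker A$, terminal means optimal.

Fix $b$, and let $Z$ consist of all $z\ge0$ that lie componentwise below some real solution of $Ay=b,\ y\ge0$. If $z\in Z$, then $Z$ contains every $P_V(z)$ and every $z'$ with $0\le z'\le z$. Put
$$T(r)=\sup\{\ell_V(z):\ z\in Z,\ \dim V\le r\}.$$
Then $T(0)=0$, and our aim is to bound $T(k)$.

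**Lemma 2.1.5** *Let $z\ge0$ and let $z^*$ be the $V$-optimal point of $z+L_V$. If $t\in\mathbf N$ and $tz\le y$, then*
$$\ell_V(y)\le\ell_V(z)+\ell_V\big(y+t(z^*-z)\big).$$

**Proof:** We may assume $t\ge1$. Take a shortest $V$-path from $z$ to a $V$-terminal point $z'$. Multiply it by $t$ and translate it by $y-tz\ge0$. This gives a $V$-path of the same length from $y$ to $y'=y-tz+tz'$, and $y'\ge z'$. If $z'$ is optimal, then $z'=z^*$. Otherwise $y'$ is $V$-terminal. □

### 2.2 Reduction to Nearly Optimal Points

In this section $V$ is fixed, of dimension $r\ge1$. We write $\ell=\ell_V$, and $z^*$ has the meaning it has in Lemma 2.1.5.

**Definition 2.2.1** *A point $z$ is nearly optimal if $z\in P_V(w)$ for some $w\ge 0$ such that $w/10$ is $V$-optimal.*

**Observation 2.2.2** *Let $x\ge0$ and $\tau>0$. For $i=1,2$ let $z_i\in\eta_ix+V$ be $V$-optimal, where $\eta_i\ge\tau$. If $\alpha_1,\alpha_2\ge0$ and $\eta=\alpha_1\eta_1+\alpha_2\eta_2\le10\tau$, then $\alpha_1z_1+\alpha_2z_2$ is nearly optimal.*

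To see this, choose $i$ with $cz_i/\eta_i$ largest and take $w=\eta z_i/\eta_i$. The given point lies in $P_V(w)$, and $w/10\le z_i$.

**Lemma 2.2.3** *If $\ell(z)\le F$ for all nearly optimal $z\in Z$, then $\ell(x)\le3r^2F$ for all $x\in Z$.*

The idea is to solve $\eta x$ for growing $\eta$. A doubled path is no longer than the original, but it stays in one residue class modulo $2L_V$. We therefore collect moves that correct the residue class in advance. At most $r$ such moves are ever needed, and all uses of one move can be made together.

**Proof:** We construct vectors $u_1,u_2,\dots\in L_V$ and convex cones $K_j\subset\mathbf R\times\mathbf R^j$. For $(\eta,s)\in\mathbf R\times\mathbf R^j$ write
$$\pi(\eta,s)=\eta x+s_1u_1+\dots+s_ju_j .$$
Let $K_0=\mathbf R_{\ge0}$. When an element $a_j\in K_{j-1}$ has been chosen, put
$$w_j=\pi(a_j),\qquad u_j=w_j^*-w_j,\qquad K_j=\{(a+ta_j,\,t):\ a\in K_{j-1},\ t\ge0\}.$$
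Then $\pi(a+ta_j,t)=\pi(a)+tw_j^*$. By induction, $\pi(\eta,s)\in P_V(\eta x)$ for all $(\eta,s)\in K_j$. In particular these points lie in $Z$ when $\eta\le1$. Let $\Lambda_j$ be the lattice generated by $u_1,\dots,u_j$.

We maintain an index $j$ and a number $\tau>0$ with the following properties.

1. The vectors $u_1,\dots,u_j$ are linearly independent in $L_V/2L_V$, and $\ell(w_i)\le iF$ for $i\le j$.
2. For all $\eta\in[\tau,2\tau]$ and $\theta\in\mathbf R^j$ there is $s\in\theta+\mathbf Z^j$ with $(\eta,s)\in K_j$ and $\ell(\pi(\eta,s))\le jF$.

Start with $j=0$ and with $\tau\le1/10$ so small that $\lfloor2\tau x\rfloor=0$. The points in (2) are then optimal. As long as $\tau\le1/10$, we proceed according to one of two cases.

*Case 1: $w^*-w\in\Lambda_j+2L_V$ for every $w=\pi(\eta,s)$ with $(\eta,s)\in K_j$ and $\eta\in[2\tau,4\tau]$.*

We show that $\tau$ can be replaced by $2\tau$. Let $\eta\in[2\tau,4\tau]$ and $\theta\in\mathbf R^j$. Apply (2) to $(\eta/2,\theta/2)$ and double the result. This gives $(\eta,s)\in K_j$ with $s\in\theta+\mathbf Z^j$. Let $w=\pi(\eta,s)$. By hypothesis
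$$w^*=\pi(\eta,s+v)+2h\qquad\text{with } v\in\mathbf Z^j,\ h\in L_V.$$
Now apply (2) to $(\eta/2,(s+v)/2)$, obtaining $s'$ and $z=\pi(\eta/2,s')$. Then $z\in w^*/2+L_V$. Since $w^*/2$ is $V$-optimal, $z^*=w^*/2$. Lemma 2.1.5 gives $\ell(2z)\le\ell(z)+\ell(w^*)\le jF$. As $2s'\in\theta+\mathbf Z^j$, the pair $(\eta,2s')$ is as required.

*Case 2: the condition of Case 1 fails at some $(\eta_0,s_0)$.*

Apply (2) to $(\eta_0/2,s_0/2)$, obtaining a pair $a\in K_j$ and the point $z=\pi(a)$. Choose $a_{j+1}=2a$ and write it as $(\eta_0,\bar s)$. The point $w_{j+1}=2z$ is congruent to $\pi(\eta_0,s_0)$ modulo $\Lambda_j$, so the two have the same $V$-optimum. Hence $u_{j+1}\notin\Lambda_j+2L_V$. By Lemma 2.1.5 and Observation 2.2.2,
$$\ell(w_{j+1})\le\ell(z)+\ell(2z^*)\le(j+1)F.$$
Thus (1) holds for $j+1$.

We verify (2) for $j+1$ and $5\tau$. Let $\eta\in[5\tau,10\tau]$ and $(\theta,t)\in\mathbf R^j\times\mathbf R$. We may assume $0\le t<1$. Since $\eta-t\eta_0\ge\tau$, we can write $\eta-t\eta_0=N\eta'$ with $N$ a positive integer and $\eta'\in[\tau,2\tau]$. Apply the old property (2) to $(\eta',(\theta-t\bar s)/N)$, obtaining $a'\in K_j$ and $y=\pi(a')$.

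The element $(Na'+ta_{j+1},t)$ of $K_{j+1}$ has first coordinate $\eta$. Its other coordinates are congruent to $(\theta,t)$ modulo $\mathbf Z^{j+1}$. Its image under $\pi$ is $Ny+tw_{j+1}^*$. Lemma 2.1.5 and Observation 2.2.2 give
$$\ell(Ny+tw_{j+1}^*)\le\ell(y)+\ell(Ny^*+tw_{j+1}^*)\le(j+1)F .$$
This completes Case 2.

The process stops with $1/10<\tau\le1/2$, and $j\le r$ by (1). Write $1=N\eta'$ with $N$ a positive integer and $\eta'\in[\tau,2\tau]$. Apply (2) to $(\eta',0)$ and multiply the result by $N$. We obtain $(1,s)\in K_j$ with $s\in\mathbf Z^j$. As in Case 2, $\ell(\pi(1,s))\le(j+1)F$.

It remains to get from $x$ to $\pi(1,s)$. If $j\ge1$, the definition of $K_j$ shows that $s_j\in\mathbf N$, that $(1,s_1,\dots,s_{j-1})\in K_{j-1}$, and that $\pi(1,s_1,\dots,s_{j-1})\ge s_jw_j$. Lemma 2.1.5 yields
$$\ell(\pi(1,s_1,\dots,s_{j-1}))\le\ell(w_j)+\ell(\pi(1,s)).$$
Repeating this for $j-1,\dots,1$, we find $\ell(x)\le(1+2+\dots+(j+1))F\le3r^2F$. □

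### 2.3 Paths Through a System of Cells

Let $z\in Z$, let $V$ be a subspace, and consider the finite set $Y=P_V(z)\cap(z+L)$. We regard $y_0=-cy$ as an extra coordinate of $y$.

Suppose that each coordinate $i$ in a set $I\subseteq\{0,\dots,n\}$ is given finitely many *thresholds*, which are non-negative when $i\ne0$. Let $q_i(y)$ be the number of thresholds of coordinate $i$ that are at most $y_i$. The *cell* of $y\in Y$ consists of the points $y'\in Y$ with $q(y')=q(y)$.

**Lemma 2.3.1** *Suppose that $|I|\le N$, where $N\ge1$, and that there are at most $d$ thresholds in all. Let $X\subseteq Y$. Suppose that the cell of each $y\in Y\setminus X$ lies in $y+U$ for some subspace $U\subseteq V$ of dimension at most $r'$. Then there is a $V$-path of length at most*
$$(2d+2)^{1+\log N}\,(T(r')+2)$$
*from $z$ to a point that is $V$-terminal or lies in $X$.*

**Proof:** For $a\in\mathbf N^I$ put $Y_a=\{y\in Y:q(y)\ge a\}$. This set is empty if the sum $|a|$ of the entries of $a$ exceeds $d$. When nonempty, it is cut out of $Y$ by an upper bound on the cost and an inequality $y\ge l$ with $l\ge0$. Hence, for $y\in Y_a$, every $V$-path from $y-l$ translates to a $V$-path from $y$ inside $Y_a$. In particular, if $y$ is neither $V$-terminal nor cheapest in $Y_a$, there is a step from $y$ inside $Y_a$.

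For $S\subseteq I$, call $y\in Y_a$ a *goal* for $(a,S)$ if one of the following holds:

(i) $y$ is $V$-terminal or lies in $X$;

(ii) $y$ is the cheapest point of $Y_a$;

(iii) $y\in Y_{a+e_i}$ for some $i\in I\setminus S$.

Let $f(p,s)$ be the least number such that, whenever $|a|\ge d-p$ and $|S|\le s$, each point of $Y_a$ has a path of at most that length inside $Y_a$ to a goal for $(a,S)$. Thus $f$ is nondecreasing in $p$, and $f(-1,s)=0$.

We first show that $f(p,0)\le T(r')+1$. Let $y\in Y_a$ not be a goal for $(a,\emptyset)$. Then $q(y)=a$ and $y\notin X$. Let $U$ be the subspace given for $y$. Follow a $U$-path of length at most $T(r')$ from $y-l$ to a $U$-terminal point $y'-l$. If this point is optimal, then $y'$ satisfies (ii). Otherwise $y'-l-g\ge0$ for some $g\in\mathcal G\setminus U$. If $g\notin V$, then $y'$ satisfies (i). If $g\in V$, then $y'-g$ lies in $Y_a$ but not in $y+U$. It has therefore left the cell of $y$ and satisfies (iii).

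Next let $s\ge1$ and $s'=\lfloor s/2\rfloor$. We claim that
$$f(p,s)\le2f(p,s')+f(p-1,s)+1 .$$
Given $y\in Y_a$, let $E$ be the set of $i\in S$ for which $Y_{a+e_i}$ can be reached from $y$ inside $Y_a$ in at most $f(p,s')$ long steps.

If $|E|\le s'$, go in at most $f(p,s')$ long steps to a goal for $(a,E)$. By the definition of $E$, this is also a goal for $(a,S)$.

If $|E|>s'$, choose $i\in E$ such that $Y_{a+e_i}$ contains the cheapest point of $\bigcup_{j\in E}Y_{a+e_j}$. Enter $Y_{a+e_i}$ in at most $f(p,s')$ long steps. Then go to a goal for $(a+e_i,S)$ in at most $f(p-1,s)$ more. If this is not a goal for $(a,S)$, it is the cheapest point of $Y_{a+e_i}$, and we take one further step inside $Y_a$. No set $Y_{a+e_j}$ with $j\in E$ can be entered afterwards. Since $|S\setminus E|\le s'$, at most $f(p,s')$ further long steps lead to a goal for $(a,S\setminus E)$, which is then a goal for $(a,S)$. This proves the claim.

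Summing over $p$ gives $f(d,s)+1\le(2d+2)(f(d,s')+1)$. After $1+\lfloor\log N\rfloor$ halvings, $N$ becomes $0$. Finally, every goal for $(0,I)$ satisfies (i), because the cheapest point of $Y$ is $V$-optimal. □

### 2.4 A Bound on the Number of Long Steps

An application of Lemma 2.3.1 is expensive, so we want each one to lower the dimension by several units. The next lemma supplies the subspaces.

**Lemma 2.4.1** *Let $U$ be a subspace of dimension $e\ge1$ and let $\mu$ be a positive integer. Suppose that $w/\mu$ is $U$-optimal, and put $Q=P_U(w)$. Then there is a subspace $U'\subset U$ of some codimension $\delta\ge1$ such that, with $\mu'=\mu\,\delta(\delta+1)$,*
$$L\cap\Big(U'+\tfrac1{\mu'}(Q-Q)\Big)\subseteq U' .$$
*For every $z$, the set $Q\cap(z+L)$ meets at most $(\mu')^\delta$ cosets of $U'$.*

**Proof:** For the first statement, replace $w$ by $w/\mu$ so that $\mu=1$. Suppose that no subspace has the property. Starting from $U_0=0$, we then find subspaces $U_j=U_{j-1}+\mathbf Rv_j$ for $j=1,\dots,e$, where
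$$v_j\in L\setminus U_{j-1},\qquad v_j\in U_{j-1}+\varepsilon_j(p_j-p_j'),\qquad p_j,p_j'\in Q,$$
and $\varepsilon_j=1/((e-j+1)(e-j+2))$. The $\varepsilon_j$ sum to $1-1/(e+1)$.

Since $cv_1\ne0$, one of $p_1,p_1'$ is cheaper than $w$. Call it $p$. All points
$$\frac p{e+1}+\sum_{j=1}^e\varepsilon_j\big(p_j'+\theta_j(p_j-p_j')\big),\qquad 0\le\theta_j\le1,$$
lie in $Q$ and are cheaper than $w$. Choosing $\theta_e,\dots,\theta_1$ in this order, we can place such a point in $w+\sum\mathbf Zv_j$. This contradicts the $U$-optimality of $w$.

For the second statement, note that $\mu'L_U+L_{U'}$ has index $(\mu')^\delta$ in $L_U$. If two points of $Q$ differ by $\mu'h+u$ with $h\in L_U$ and $u\in L_{U'}$, then $h\in U'$ by the first statement. So the two points lie in the same coset of $U'$. □

Fix an integer $J\ge1$, to be chosen later, and put
$$H=2^{6J^2},\qquad M=10\cdot3^J\,k(k+1).$$
Let $\dim V=r\ge1$, let $J'=\min(J,r)$, and let $z\in Z$ be nearly optimal. We construct a $V$-path from $z$ and grow a tree along the way. At any time, $Y$ denotes the set of non-negative points of $z+L_V$ that cost no more than the current point.

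**The tree.** A *node* is a triple $(U,C,\mu)$, where $C$ is a coset of the subspace $U$ and $\mu$ is a positive integer. Its *depth* is $r-\dim U$.

A node can be *opened* with a point $w\in C$ such that $w/\mu$ is $U$-optimal and $w$ costs at least as much as the current point. From then on, $Y\cap C$ is contained in the polytope $Q=P_U(w)$ of the node. Its children are the triples $(U',C',\mu')$, where $U'$ and $\mu'$ come from Lemma 2.4.1 and $C'$ runs over the cosets of $U'$ that meet $Q\cap(z+L)$.

The root is $(V,z+V,10)$, and we open it with the point $w$ of Definition 2.2.1. Each $y\in Y$ lies in the coset of exactly one unopened node, its *end node*. Only nodes of depth less than $J'$ will be opened.

Since $\delta(\delta+1)\le3^\delta$, a node of depth $j$ has $\mu\le10\cdot3^j$. The codimensions along its branch form a composition of $j$. By Lemma 2.4.1, the number of nodes of depth $j$ is therefore at most
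$$2^j(10\cdot3^j)^j\le2^{6j^2}.$$
So at most $H$ nodes are ever opened, and each has $\mu'\le M$.

**Lemma 2.4.2** *At any time, thresholds can be chosen so that all points of a cell have the same end node. This can be done in either of the following ways:*

*(a) with at most $N=kH$ coordinates and $d=k^2(k+1)MH$ thresholds;*

*(b) if $Z\subseteq[0,D]^n$ with $D\geq 2$, with $N=n$ coordinates and at most $d=n(1+M\lceil\log D\rceil)$ thresholds.*

**Proof:** It suffices to ensure, for each opened node, that two points of $Y\cap Q$ in one cell differ by an element of $(Q-Q)/M$. By Lemma 2.4.1 they then belong to the same child, and we descend from the root.

(a) Consider an opened node whose polytope $Q=P_U(w)$ is not a single point. Its slack functions are $s_0(y)=cw-cy$ and $s_i(y)=y_i$ for $i\ge1$. Let $\bar y$ be the centroid of $Q$. We use the Minkowski–Radon inequality [3]: a non-negative affine function on a convex body of dimension $e$ is at most $e+1$ times its value at the centroid. Thus $s_i\le(k+1)s_i(\bar y)$ on $Q$.

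Discard the functions with $s_i(\bar y)=0$, which vanish on $Q$. For the others, define linear forms on the span of $Q-Q$ by
$$\varphi_i(v)=\frac{s_i(\bar y+v)-s_i(\bar y)}{s_i(\bar y)} .$$
They span the dual space, because $Q$ is bounded. Select among them a basis whose determinant has the largest absolute value. By Cramer's rule, each $\varphi_i$ is a combination of the selected forms with coefficients in $[-1,1]$.

For each of the at most $k$ selected indices $i$, put thresholds where $s_i$ equals one of the first $k(k+1)M$ positive multiples of $s_i(\bar y)/(kM)$. Let $v$ be the difference of two points of $Q$ in one cell. Then $|\varphi_i(v)|\le1/(kM)$ for the selected forms, so $|\varphi_i(v)|\le1/M$ for all of them. Hence $\bar y+Mv\in Q$. Now take the union of these thresholds over all opened nodes.

(b) Let $\rho=1+1/M$, so that $\rho^M\ge2$. Give coordinate $i\ge1$ the thresholds $z_i-\lfloor z_i\rfloor+\lceil\rho^{j}\rceil$ for all $j\in\mathbf N$ with $\rho^j\le D$. Let $y,y'\in Y\cap Q$ lie in one cell, with $cy'\le cy$. For each $i$, the integers $\lfloor y_i\rfloor$ and $\lfloor y_i'\rfloor$ are both zero or lie in one interval $[\rho^j,\rho^{j+1})$. So $|y_i'-y_i|\le y_i/M$, and $y+M(y'-y)\in Q$. □

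**The path.** Repeat the following two steps, stopping as soon as the current point is $V$-terminal.

*Step 1:* Let $X$ be the set of points of $Y$ whose end node has depth less than $J'$. Use Lemmas 2.4.2 and 2.3.1, with $r'=r-J'$, to reach a $V$-terminal point or a point $y\in X$.

*Step 2:* Let $(U,C,\mu)$ be the end node of $y$. Take a shortest $U$-path from $y/\mu$ to a $U$-terminal point, and multiply it by $\mu$. This leads from $y$ to a point $y'\in C$. If $y'$ is not $V$-terminal, open the node with $w=y'$.

We must check that $y'/\mu$ is $U$-optimal in Step 2. If it is not optimal, then $y''=y'-\mu g\ge0$ for some $g\in\mathcal G\setminus U$. Here $g\in V$, since $y'$ is not $V$-terminal. Thus $y'$ and $y''$ both lie in the coset of the root.

Suppose that both lie in the coset of a proper ancestor of our node, with polytope $Q$ and data $U',\mu'$. Then $g\in(Q-Q)/\mu$ and $\mu\ge\mu'$, so $g\in U'$ by Lemma 2.4.1. Hence both points lie in the same child. Descending the branch gives $g\in U$, a contradiction.

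Step 1 is performed at most $H$ times. Step 2 is performed at most once per node, and it takes at most $T(r-j)$ long steps at depth $j$. Put $R=(2d+2)^{1+\log N}$ and $T'(r)=T(r)+2$. With Lemma 2.2.3 we obtain, for $1\le r\le k$,
$$T'(r)\le5k^2\Big(\sum_{j=1}^{J'-1}2^{6j^2}\,T'(r-j)+HR\;T'(r-J')\Big).\qquad(*)$$

Solving this recursion gives the main result.

**Theorem 2.4.3** *There is an absolute constant $\gamma$ with the following property. Let $A$ have corank $k\ge1$, suppose that every nonempty fiber has an optimum, and let $\mathcal G$ be the reduced Gröbner basis or any other finite test set.*

*(a) From every point of every fiber, a monotone path with at most $2^{\gamma k\log^{3/2}2k}$ long steps leads to the optimum.*

*(b) If all real solutions of $Ay=b,\ y\ge0$ lie in $[0,D]^n$, where $D\ge2$, then in the $b$-fiber there is also such a path with at most $(n+\log D)^{\gamma k}$ long steps.*

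**Proof:** Let $B=10k^2(HR)^{1/J}$. Since $(HR)^{1/J}\ge2^{6J}$, we have $5k^22^{6j^2}\le(B/2)^j$ for $1\le j<J$. We also have $5k^2HR\le(B/2)^J$.

We claim that $T'(r)\le2B^{r+J}$. This holds for $r=0$. In the inductive step, $T'(r-J')\le2B^r$ whether $J'=J$ or $J'=r$. So $(*)$ gives $T'(r)\le2B^{r+J}\sum_{j=1}^J2^{-j}$, which proves the claim. In particular, $T(k)\le2B^{2k}$ whenever $J\le k$.

For (a), take $J=\lceil\sqrt{\log2k}\,\rceil\le k$ and use Lemma 2.4.2(a). Then $H,M,N$ and $d$ are all $(2k)^{O(1)}$. Hence $\log(HR)=O(\log^22k)$ and $\log B=O(\log^{3/2}2k)$.

For (b), put $\sigma=n+\log D$. If $k<\log\sigma$, the bound follows from (a). Otherwise take $J=\lceil\log\sigma\rceil\le k$ and use Lemma 2.4.2(b). Then $M,N$ and $d$ are $\sigma^{O(1)}$. Hence $\log(HR)=O(\log^2\sigma)$ and $\log B=O(\log\sigma)$. □

**Remark 2.4.4** The geometric Buchberger algorithm of [14] computes the reduced Gröbner basis of an extended program with matrix $[I,A]$, which has corank $n$. Its output therefore leads from the artificial starting point $(b,0)$ to the optimum of that program in $2^{O(n\log^{3/2}2n)}$ long steps, however large the data are.

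**Remark 2.4.5** The direct sum of $k$ copies of the matrix $[1,1]$ has points that need $k$ long steps. We have no superlinear lower bound.

### 2.5 A Pivot Rule

One rule proposed in [14] takes the largest decrease in cost. Even with long steps, it can take exponentially many steps in the encoding length when $k=2$.

**Example 2.5.1** In Example 2.1.2, start at $(21p^2,0,0,0)$ and always take the long step with the largest decrease in $s=x_1+x_2$. Suppose that $\min(x_1,x_2)\le p$ and $s\ge7p^2$. A long step along $g_3$ gains at most $2p$. A maximal step along one of $g_1,g_2$ gains more, but at most $s/(p+1)$, and it again leaves $\min(x_1,x_2)\le p$. Since $21(1-1/(p+1))^p>7$, the rule takes more than $p$ long steps.

The following rule avoids this behavior.

**The scaling rule.** At a non-optimal point $y$, find the largest $t\in\{1,2,4,\dots\}$ such that $y-tg\ge0$ for some $g\in\mathcal G$. Move to $y-tg$ for any such $g$.

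**Theorem 2.5.2** *Under the assumptions of Theorem 2.4.3(b), the scaling rule reaches the optimum of the $b$-fiber in at most $(3k)^{2k^2}(2+2\log D)^k$ long steps.*

**Proof:** If the rule uses the multiplier $t$ at $y$, then $y/(2t)$ is optimal. Let $W(r)$ be the largest number of consecutive steps whose directions lie in a subspace of dimension at most $r$. Then $W(0)=0$.

Consider such a run in a subspace $U$ of dimension $r\ge1$. Begin a new *phase* whenever the multiplier is smaller than all earlier ones in the run. Multipliers are at most $D$, so there are at most $1+\log D$ phases.

Suppose that a phase begins at $w$ with multiplier $t$. All its points lie in $P_U(w)\cap(w+tL_U)$. Apply Lemma 2.4.1 with $\mu=2t$ to obtain $U'$. Let $\nu$ be the power of two with $2k(k+1)\le\nu<4k(k+1)$. Every step of the phase with multiplier at least $\nu t$ has its direction in $U'$.

Any other step starts at a point $y$ for which $y/(\nu t)$ is optimal. Such a $y$ is the cheapest non-negative point of $y+\nu tL$. So the phase has at most $\nu^r$ steps of this kind, and its first step is one of them. Its length is therefore at most $\nu^r(1+W(r-1))$. Since $\nu\le(3k)^2$, we conclude that
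$$1+W(r)\le(2+2\log D)\,(3k)^{2k}\,(1+W(r-1)).$$
Iterating up to $r=k$ gives the bound. □

## 3 Comparison with Known Bounds for Test Sets

### 3.1 The Graver Test Set

For $k\ge2$, Sebő's theorem [12] writes the difference between a feasible point and the optimum as a sign-compatible combination of at most $2k-2$ Graver elements. Thus $2k-2$ long steps along the Graver test set suffice. Greedy long steps along that set also converge in polynomially many iterations [4], [6].

These bounds are much smaller than ours, but they concern a test set that contains the reduced Gröbner bases of all cost functions. Example 2.5.1 shows that the greedy bound fails for the minimal test set. The existence of a decomposition with boundedly many terms does carry over, by Theorem 2.4.3.

**Corollary 3.1.1** *Under the assumptions of Theorem 2.4.3, the difference between a feasible point and its optimum is a non-negative integer combination of at most $2^{\gamma k\log^{3/2}2k}$ elements of $\mathcal G$.*

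For arbitrary sets of integer vectors, the corresponding bound of Eisenbrand and Shmonin [5] grows with the size of the entries.

### 3.2 Compressed Fiber Graphs

The *compressed fiber graph* of a set of moves joins two points of a fiber when their difference is an integer multiple of a move. For a Markov basis of a matrix with finite fibers, the proof of Theorem 3.15 in [13] bounds its diameter by $(2n-2)K$. Here $K$ is the largest number of single moves needed to join $h^+$ to $h^-$, as $h$ runs over the Graver test set.

In Example 2.1.2 the circuit $(2p+1,0,-p-1,-p)$ needs at least $p+1$ single moves, since each move changes $x_3$ by at most one. So $K$ is unbounded even for $n=4$ and $k=2$. For test sets we can remove this dependence on the entries by joining any two points through the optimum.

**Corollary 3.2.1** *Under the assumptions of Theorem 2.4.3, every compressed fiber graph of $\mathcal G$ has diameter at most $2\cdot2^{\gamma k\log^{3/2}2k}$.*
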